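# The Out-of-Distribution Scaling Law of Optimal In-Context Learners Pre-trained on Log-Normal Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Foundation models for partial differential equations (PDEs) are pre-trained on one family of equations and then prompted with others. We determine the cost of such a shift for the model that minimizes the population pre-training risk, with no restriction on the architecture and no discretization. The pre-training tasks are the periodic equations $-\nabla\cdot(e^b\nabla u)+u=f$ in dimension $d$, where $b$ is Gaussian with covariance $(I-\Delta)^{-\alpha}$. A prompt consists of $m$ Gaussian sources of sufficient smoothness and their noisy solutions. For $\alpha\ge d+2$ and $d\ne2$, we prove that the worst-case squared error over all measurable, symmetric, possibly anisotropic coefficients with given ellipticity bounds is $m^{-1/(\alpha+1)+o(1)}$. For $d=2$ we prove only the lower bound. The main ingredient is a new homogenization theorem: for $d\neq2$, every such medium is reproduced to accuracy $\varepsilon$ by a smooth isotropic medium with features of size $\varepsilon^{1+o(1)}$. For $d\ge3$ and every $\alpha>d/2$, the same learner also solves nonlocal equations, such as the fractional Laplace equation, at a polynomial rate. The results extend to any model whose output norm is bounded by that of the query and whose excess pre-training risk is at most $\exp(-m^{3/2})$.

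## 1 Introduction

A transformer pre-trained on many PDEs can solve a new one from a few source–solution pairs, with no change to its weights [Yang et al., 2023]. This is called **in-context learning (ICL)**. The equations met in applications often differ from the pre-training equations, and this shift is a recognized obstacle for scientific foundation models [Subramanian et al., 2024].

Cole et al. [2024] began a theory of such shifts for linear elliptic PDEs. They discretize the equation and use one linear attention layer. They show that this model generalizes out of distribution (OOD) when the pre-training matrices are *diverse*, and they give a sufficient condition in terms of a centralizer. Their experiments pre-train on log-normal diffusion coefficients and test on rougher ones. The diversity condition relies on the bilinear form of the model, and the constants depend on the mesh. The theory therefore leaves open what the pre-training data teach a model that is large enough to fit them optimally.

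This paper answers that question for log-normal pre-training. The optimal model treats every prompt as if it came from a smooth isotropic medium, so it might be expected to fail on anisotropic or nonlocal equations. In dimension three and higher it succeeds, because it can explain the prompt by a fictitious microstructure. Its **scaling law** is set by how fine that microstructure has to be.

### 1.1 Main contributions

We work on the torus, with noisy labels and a fixed zeroth-order term.

- We show that the OOD risk of the optimal learner converges to the squared distance from the test task to the closure of the pre-training family; see Theorem 1.
- We find the exact worst-case exponent $1/(\alpha+1)$ for measurable anisotropic coefficients, when $\alpha\ge d+2$ and $d\ne2$; see Theorem 2.
- For $d\neq2$, we determine the optimal exponent for the Sobolev norm of a smooth isotropic medium that imitates a measurable one; see Theorem 3.
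- For $d\ge3$, we prove polynomial rates for all regular conservative Markov generators, including fractional Laplacians; see Theorem 4.
- We transfer these results to models of any architecture whose excess pre-training risk is sufficiently small (exponentially so in a power of $m$); see Theorem 5.

### 1.2 Related work

**ICL under task shift.** Cole et al. [2026] verify centralizer conditions for discretized random Schrödinger operators. The view of a pre-trained model as a posterior mean appears in Xie et al. [2022] and is quantified by Wakayama and Suzuki [2025]. Closest to our setting, Ma et al. [2025] show that large transformers approximate the posterior mean in regression, and obtain optimal rates for test distributions at bounded $\chi^2$-divergence from a component of the prior. Liu et al. [2026] bound the effect of a shift by a Wasserstein distance. Our test tasks can lie outside the pre-training family, so the first divergence is infinite and the second distance does not vanish as $m$ grows.

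**Bayesian asymptotics.** Concentration of a misspecified posterior near the closest model goes back to Berk [1966]; see also Kleijn and van der Vaart [2006]. For Gaussian priors, rates are governed by how well the Cameron–Martin space approximates the truth [van der Vaart and van Zanten, 2008; Castillo, 2008]. Giordano and Nickl [2020] treat smooth scalar diffusion coefficients. Theorem 1 follows this tradition. Its proof uses Gaussian integration by parts as in spin glass theory [Panchenko, 2013].

**Homogenization.** Mosco [1994] showed that limits of diffusion energies are Dirichlet forms. Camar-Eddine and Seppecher [2002] proved a converse for isotropic media in dimension three, without a rate. The qualitative part of Theorem 4 is a periodic version of their theorem, and the idea of carrying interactions along thin conductors comes from that literature. Numerical homogenization gives first-order quasi-local models of rough media [Målqvist and Peterseim, 2014; Gallistl and Peterseim, 2017]. These models need not have nonnegative conductances, which a medium must have. Our Lemma 3 supplies that property. To our knowledge, no rate was known for the approximation problem of Theorem 3 in the class of all measurable coefficients when $d\ge3$.

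## 2 Problem set-up

### 2.1 Pre-training tasks and prompts

A *task* is a linear operator $G$ on $L^2(\mathbb T^d)$ with $\|G\|\le1$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For a uniformly elliptic symmetric matrix field $a$, put
$$L_a=-\nabla\cdot(a\nabla),\qquad G_a=(I+L_a)^{-1}.$$
For a continuous function $b$, write $G[b]=G_{e^bI}$.

**Assumption 1.** *Pre-training tasks are $G[b]$ with $b\sim\pi=N(0,(I-\Delta)^{-\alpha})$ and $\alpha>d/2$. Sources have law $N(0,\Sigma)$, where $\Sigma$ is the multiple of $(I-\Delta)^{-\beta}$ with trace one and $\beta>d$. A prompt for $G$ is*
$$(f_i,y_i)_{i=1}^m,\qquad y_i=Gf_i+\sigma\xi_i,$$
*with independent sources $f_i$, independent white noises $\xi_i$, and a fixed $\sigma>0$.*

Assumption 1 holds throughout. Because of the noise, the prompt laws of all tasks are equivalent, so the pre-training objective determines the optimal model on OOD prompts too.

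### 2.2 The optimal in-context learner

A *model* $\Psi$ is any measurable map from a prompt and an independent query $f\sim N(0,\Sigma)$ to $L^2(\mathbb T^d)$. This includes transformers of any depth acting on any discretization. Its risk on a task is
$$\mathcal R_m(\Psi;G)=\mathbb E\|\Psi(\text{prompt},f)-Gf\|^2 .$$
The pre-training risk $\int\mathcal R_m(\Psi;G[b])\,d\pi(b)$ is minimized by $\Psi_m=\widehat Gf$, where $\widehat G$ is the posterior mean of $G[b]$ given the prompt. We abbreviate $\mathcal R_m(G)=\mathcal R_m(\Psi_m;G)$.

We compare tasks in the norm
$$|D|^2=\mathbb E\|Df\|^2=\operatorname{Tr}(D\Sigma D^*)\le\|D\|^2 .$$
Since $\Sigma$ is injective, this norm metrizes strong operator convergence of tasks. Let $\mathcal S$ be the closure of $\{G[b]:b\in C(\mathbb T^d)\}$ in it.

### 2.3 Downstream tasks

For $\Lambda>1$, let $\mathcal A_\Lambda$ be the set of measurable symmetric matrix fields with $\Lambda^{-1}I\le a\le\Lambda I$. Let $\Pi_n$ be the projection onto functions that are constant on the grid cells of side $1/n$.

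**Definition 1.** *A task $G$ is **Markov** if it is self-adjoint and nonnegative, and if for each $\lambda\ge1$ the operator*
$$T_\lambda=\lambda G\,(I+(\lambda-1)G)^{-1}$$
*preserves positivity and fixes constants. It is **$(s,M)$-regular**, where $s>0$, if $\|(I-\Pi_n)G\|\le Mn^{-s}$ for all $n$.*

If $G=(I+L)^{-1}$, then $T_\lambda=\lambda(\lambda+L)^{-1}$. Hence every conservative symmetric Markov semigroup gives a Markov task. The operators $L_a$ and the fractional Laplacians $(-\Delta)^t$, $0<t<1$, give regular ones.

## 3 Theoretical results

Throughout, set
$$\kappa=\frac{2\alpha-d}{4\alpha+6d}\in\left(0,\tfrac12\right).$$

### 3.1 The limiting OOD risk

**Theorem 1.** *In every dimension, the pre-training risk of $\Psi_m$ is $O(m^{-\kappa})$, and every task $G^*$ satisfies*
$$\lim_{m\to\infty}\mathcal R_m(G^*)=\inf_{G\in\mathcal S}|G-G^*|^2 .$$

For an unrestricted model, membership in $\mathcal S$ thus replaces the centralizer condition, and it is necessary as well as sufficient. Although $\widehat G$ is an average of tasks, it cannot reach the rest of the convex hull of $\mathcal S$, because the posterior variance vanishes on every task.

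### 3.2 The sharp scaling law for rough anisotropic media

**Theorem 2.** *Let $\alpha\ge d+2$ and $\Lambda>1$. If $d\ne2$, then*
$$\sup_{a\in\mathcal A_\Lambda}\mathcal R_m(G_a)=m^{-\frac1{\alpha+1}+o(1)}\qquad(m\to\infty).$$
*If $d=2$, the supremum is at least $m^{-1/(\alpha+1)-o(1)}$.*

The exponent does not depend on the dimension, the ellipticity ratio or the source smoothness. The lower bound already holds for isotropic laminates, so anisotropy costs nothing further in the exponent. For $d=1$ and $\alpha=3$, the values used in the experiments of Cole et al. [2024], the exponent is $1/4$. As $\alpha$ grows, the in-domain exponent is at least $\kappa\to1/2$, while the OOD exponent tends to zero. Smooth pre-training data can therefore give fast in-domain learning together with arbitrarily slow transfer.

The theorem rests on a deterministic result.

**Theorem 3.** *Let $\alpha>d/2$, $\Lambda>1$ and $\eta>0$. There are constants $c,C>0$ with the following properties.*

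1. *If $d\ne2$, then for every $a\in\mathcal A_\Lambda$ and $\varepsilon\in(0,1)$ there is a smooth $b$ with*
$$\|G[b]-G_a\|\le\varepsilon,\qquad\|b\|_{H^\alpha}\le C\varepsilon^{-\alpha-\eta}.$$
2. *In every dimension, for each small $\varepsilon$ there is $a\in\mathcal A_\Lambda$ such that $|G[b]-G_a|\le\varepsilon$ implies $\|b\|_{H^\alpha}\ge c\,\varepsilon^{-\alpha+\eta}$.*

Mollifying $a$ does not prove part 1. It keeps the anisotropy, and it gives the wrong effective tensor for oscillations below the mollification scale. Instead, we replace the diffusion by a jump process whose kernel has polynomial tails. Such a kernel dominates its own convolution powers, so exact coarse-graining keeps all conductances positive. We then wire the resulting network into a smooth medium of high contrast. The exponent in Theorem 2 comes from balancing the misfit $m\varepsilon^2$ against the prior cost $\varepsilon^{-2\alpha}$.

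### 3.3 Transfer to nonlocal equations

**Theorem 4.** *Let $d\ge3$ and $\alpha>d/2$. Then $\mathcal S$ is the set of Markov tasks, so $\mathcal R_m(G^*)\to0$ if and only if $G^*$ is Markov. Moreover, there is $\gamma=\gamma(d,\alpha,s)>0$ such that*
$$\mathcal R_m(G^*)\le Cm^{-\gamma}$$
*uniformly over all $(s,M)$-regular Markov tasks.*

A learner pre-trained only on smooth isotropic diffusion thus learns fractional diffusion in context. It fails on every task that is not self-adjoint, however long the prompt is. We do not optimize $\gamma$.

### 3.4 Approximately optimal models

**Theorem 5.** *Let $\Psi$ be a model with $\|\Psi(\mathrm{prompt},f)\|\le\|f\|$ whose pre-training risk exceeds the minimum by at most $\epsilon_0\in(0,1)$. Then every task $G^*$ satisfies*
$$\left|\mathcal R_m(\Psi;G^*)^{1/2}-\mathcal R_m(G^*)^{1/2}\right|^2\le\frac{Cm}{\log(4/\epsilon_0)} .$$
*In particular, Theorems 1, 2 and 4 hold for any sequence of such models with $\epsilon_0\le\exp(-m^{3/2})$.*

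Projecting the output onto the ball of radius $\|f\|$ never increases the risk, so the norm condition is harmless. The accuracy requirement is strong, and we do not claim that a given training procedure achieves it.

## 4 Conclusion

For an optimal in-context learner pre-trained on log-normal diffusion, OOD generalization is a question in homogenization. The closure of the pre-training family decides which equations are learned, and the size of the required microstructure decides how fast. The upper bound of Theorem 2 remains open for $d=2$, where wires cannot cross. Other open questions are the sharp exponent for nonlocal tasks, Dirichlet boundary conditions, and guarantees for specific architectures under polynomially accurate pre-training.

## A Notation and quoted results

Constants hidden in $\lesssim$ may depend on $d,\alpha,\beta,\sigma,\Lambda,\eta,s,M$. They never depend on $m$, on a mesh size, or on the task within its class. We write $E_a(u,w)=\int a\nabla u\cdot\nabla w$, $E_a(u)=E_a(u,u)$ and $\|w\|_a^2=E_a(w)+\|w\|^2$.

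If $\|b-b'\|_\infty=t$, comparison of the forms gives $e^{-t}G[b]\le G[b']\le e^tG[b]$. Hence
$$\|G[b]-G[b']\|\le\|b-b'\|_\infty. \tag{1}$$

We use the following known results.

**(Q1) Gaussian measures** [Birman and Solomyak, 1967; Li and Linde, 1999; Borell, 1975]. Let $\nu=d/\alpha$ and $0<\delta\le1$. The measure $\pi$ has full support in $C(\mathbb T^d)$ and Cameron–Martin space $H^\alpha$. The unit ball of $H^\alpha$ is covered by $\exp(C\delta^{-\nu})$ sup-norm balls of radius $\delta$. The function $\varphi(\delta)=-\log\pi(\|b\|_\infty\le\delta)$ satisfies $\varphi(\delta)\lesssim\delta^{-2\nu/(2-\nu)}$, and
$$\pi(\|b-b_0\|_\infty\le\delta)\ge\exp\left(-\tfrac12\|b_0\|_{H^\alpha}^2-\varphi(\delta)\right).$$
The set $\mathbb B(B,\delta)=\{b_1+b_2:\|b_1\|_{H^\alpha}\le B,\ \|b_2\|_\infty\le\delta\}$ has complement of measure at most $e^{-B^2/8}$ whenever $B^2\ge8\varphi(\delta)$.

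**(Q2) Heat kernels** [Nash, 1958; Aronson, 1967]. For $a\in\mathcal A_\Lambda$ extended periodically, the heat kernel of $L_a$ on $\mathbb R^d$ satisfies, for all $t>0$,
$$C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}.$$
For $|x-x'|\le\sqrt t$, the difference $|p_t(x,y)-p_t(x',y)|$ obeys an upper bound of the same form with the extra factor $(|x-x'|/\sqrt t)^{\gamma_0}$. The constants $C,\gamma_0>0$ depend only on $d$ and $\Lambda$.

**(Q3) Periodic homogenization** [Birman and Suslina, 2004]. If $A$ is a fixed periodic uniformly elliptic coefficient and $1/h\in\mathbb N$, then $\|G_{A(\cdot/h)}-G_{A_{\rm hom}}\|\le Ch$.

**(Q4) Entropy inequality.** For probability measures $\mu$ and $\pi$, we have $\mu[X]\le\mathrm{KL}(\mu\|\pi)+\log\pi[e^X]$. In particular, $\mu(\mathcal B)\le(\mathrm{KL}(\mu\|\pi)+\log2)/\log(1/\pi(\mathcal B))$ for any event $\mathcal B$.

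**(Q5) Polynomial approximation** [Dupont and Scott, 1980, with Sobolev embedding]. On a cube $Q$ of side $r$, each $g\in H^\alpha(Q)$ is within $Cr^{\alpha-d/2}|g|_{H^\alpha(Q)}$, in sup norm, of a polynomial of degree less than $\alpha$.

## B Proofs for Subsection 3.1

Fix a task $G^*$ and draw the prompt from it. Let $\mu$ be the posterior law of $b$, and write $G=G[b]$. Let $F$ be the Kullback–Leibler divergence from the prompt law of $G^*$ to the pre-training prompt law.

**Lemma 1.** *Uniformly in $G^*$:*

- *(a)* $\mathbb E\,\mu[|G-\widehat G|^2]\lesssim m^{-\kappa}$;
- *(b)* $\mathcal R_m(G^*)\le2\sigma^2F/m+Cm^{-\kappa}$;
- *(c)* $\mathbb E\,\mathrm{KL}(\mu\|\pi)\le F+Cm^{1-\kappa}$;
- *(d)* $F\le mr^2/(2\sigma^2)-\log\pi(|G-G^*|\le r)$ *for every* $r>0$.

*Proof.* **Step 1: the empirical norm.** Put $\Sigma_m=m^{-1}\sum_i f_i\otimes f_i$ and $|D|_m^2=\operatorname{Tr}(D\Sigma_mD^*)$. For the eigenpairs $(\lambda_j,e_j)$ of $\Sigma$, we have $\mathbb E\|(\Sigma_m-\Sigma)e_j\|^2\le3\lambda_j/m$. Also $\sum_j\sqrt{\lambda_j}<\infty$, because $\beta>d$. The trace norm of $\Sigma_m-\Sigma$ therefore has expectation $O(m^{-1/2})$, and
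$$\mathbb E\sup_{\|D\|\le2}\big||D|_m^2-|D|^2\big|\lesssim m^{-1/2}. \tag{2}$$

**Step 2: an identity.** Define
$$x_G=\sigma^{-1}\big((G-G^*)f_i\big)_{i\le m},\qquad S=\sum_i\|f_i\|^2 .$$
Then $\|x_G\|^2\le4S/\sigma^2$, $\mathbb ES=m$ and $\mathbb ES^2\le3m^2$. Regard the noise as an isonormal process $\xi$ on $(L^2)^m$. Then
$$d\mu=Z^{-1}e^{\xi(x_G)-\|x_G\|^2/2}\,d\pi,\qquad F=-\mathbb E\log Z .$$
Restricting the integral $Z$ to $\{|G-G^*|\le r\}$ and using Jensen's inequality gives (d). In particular $F\le2m/\sigma^2$.

Set
$$v=\mathbb E\,\mu\big[\|x_G-\mu[x_G]\|^2\big],\qquad w=\mathbb E\|\mu[x_G]\|^2 .$$
Conditionally on the sources, Gaussian integration by parts gives $\mathbb E\,\mu[\xi(x_G)]=v$. Hence
$$0\le\mathbb E\,\mathrm{KL}(\mu\|\pi)=v-\tfrac12(v+w)+F=\tfrac12(v-w)+F. \tag{3}$$
In particular $\mathbb E\,\mathrm{KL}(\mu\|\pi)\lesssim m$.

**Step 3: the variance.** We may assume that $m$ is large. Take $\lambda=m^\kappa$ and $t=m^{1+4\kappa}$. Apply (Q1) with $\delta=1/\lambda$ and $B^2=8t$. Since $\nu(\frac12+3\kappa)=1-2\kappa$, we obtain from (1) a set of $\exp(O(m^{1-2\kappa}))$ tasks with the following property. If $G^\circ$ is its element nearest to $G$, then $\|G-G^\circ\|\le2/\lambda$ outside a set of prior mass $e^{-t}$.

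The Gaussian maximal inequality gives $\mathbb E\,\mu[\xi(x_{G^\circ})]\lesssim m^{1-\kappa}$. For the remainder $x'=x_G-x_{G^\circ}$, (Q4) and Jensen's inequality give
$$\begin{aligned}
\lambda\,\mathbb E\,\mu[\xi(x')]&\le Cm+\mathbb E\log\pi\big[e^{\lambda^2\|x'\|^2/2}\big]\\
&\le Cm+\mathbb E\log\big(e^{2S/\sigma^2}+e^{2\lambda^2S/\sigma^2-t}\big)\\
&\le Cm+\mathbb E\,(2\lambda^2S/\sigma^2-t)_+\lesssim m .
\end{aligned}$$
The last step uses $(y-t)_+\le y^2/(4t)$. Thus $v\lesssim m^{1-\kappa}$.

Finally,
$$\frac{\sigma^2v}m=\mathbb E\,\mu[|G-\widehat G|_m^2],\qquad\frac{\sigma^2w}m=\mathbb E|\widehat G-G^*|_m^2 .$$
Parts (a), (b) and (c) now follow from (2) and (3). ∎

**Proof of Theorem 1.** The pre-training risk is the average posterior variance, which is $O(m^{-\kappa})$ by (a). The bias–variance decomposition and (a) give
$$\mathcal R_m(G^*)\ge\mathbb E\,\mu[|G-G^*|^2]-Cm^{-\kappa}. \tag{4}$$
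This proves the lower bound on the limit. If $r$ exceeds the distance from $G^*$ to $\mathcal S$, then $\pi(|G-G^*|\le r)>0$ by (1) and full support. Parts (b) and (d) then give $\limsup_m\mathcal R_m(G^*)\le r^2$. ∎

We record a consequence of (1), (Q1) and (d). If $\varepsilon\le1$ and $\|G[b_0]-G^*\|\lesssim\varepsilon$, then
$$F\lesssim m\varepsilon^2+\|b_0\|_{H^\alpha}^2+\varepsilon^{-2d/(2\alpha-d)}. \tag{5}$$

## C Networks and smooth media

Let $\delta=1/n$. Index the grid cells $Q_i$ by $i\in(\mathbb Z/n)^d$, with the sup distance $|i-j|$. Write $\Pi=\Pi_n$ and $\Pi'=I-\Pi$, and let $V_n$ be the range of $\Pi$.

A *network of range $R$* is a family of conductances $c_{ij}=c_{ji}\ge0$ that vanish for $|i-j|>R$. Its energy on $V_n$ is $E_c(z)=\sum_{\{i,j\}}c_{ij}(z_i-z_j)^2$. Its task $G_c$ maps $f$ to the solution $z\in V_n$ of
$$E_c(z,z')+\langle z,z'\rangle=\langle f,z'\rangle\qquad\text{for all }z'\in V_n. \tag{6}$$
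Changing $E_c$ by a form of norm $t$ changes $G_c$ by at most $t$.

### C.1 From a network to a smooth medium

**Lemma 2.** *Let $d\ge3$. Let $c$ be a network of range $R\ge1$ such that*
$$\delta^d\sum_i\max_{|j-i|\le R+1}|z_j-z_i|^2\le\Theta^2\big(E_c(z)+\|z\|^2\big)\qquad(z\in V_n). \tag{7}$$
*Let $p>2(4R+1)^d$ be an integer, put $\ell=\delta/p$, and suppose that $c_{ij}\le1/\ell$. Then for each $\eta>0$ there is a smooth $b$ with*
$$\|G[b]-G_c\|\le C\big(\Theta/\sqrt p+\ell\big),\qquad\|b\|_{H^\alpha}\le C\ell^{-\alpha-\eta}.$$
*The constant $C$ depends only on $d$, $\alpha$ and $\eta$.*

*Proof.* Put $\varepsilon=\Theta/\sqrt p+\ell$. We may assume that $\varepsilon\le1$. Add $\ell^{2d+1}$ to every $c_{ij}$ with $|i-j|\le R$. This preserves (7) and changes $G_c$ by at most $\ell$.

**Step 1: wiring.** By greedy colouring, choose labels $t_i\in\{1,\dots,(4R+1)^d\}$ that differ for distinct cells at distance at most $2R$. Divide each cell into voxels of side $\ell$, with local coordinates in $\{1,\dots,p\}^d$.

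Let $S_i$ consist of the voxels that lie in a cell at distance at most $R$ from $Q_i$ and have at least $d-1$ local coordinates equal to $2t_i$. It is a face-connected union of lines. The sets $S_i$ are disjoint. Indeed, two of them that enter a common cell have different labels, and $2(d-1)>d$.

Let $B_j$ be the set of voxels of $Q_j$ that lie in no $S_i$. Lowering an even coordinate by one keeps a voxel in $B_j$. The voxels with all coordinates odd are joined through voxels with one even coordinate, and these lie in $B_j$ because $1<d-1$. So $B_j$ is connected.

If $|i-j|\le R$, the voxel $(1,2t_i,\dots,2t_i)$ of $Q_j$ lies in $S_i$. It is adjacent to $(1,2t_i-1,2t_i,\dots,2t_i)\in B_j$. Give the voxels of $N_i=S_i\cup B_i$ the colour $i$. Then each $N_i$ is connected, and $N_i$ is adjacent to $N_j$ whenever $0<|i-j|\le R$.

Consider the lattice of voxel centres. Call each edge between equal colours a *short*, and set $r_e=0$ for it. For each pair with $0<|i-j|\le R$, choose one edge between $N_i$ and $N_j$, call it a *resistor*, and set $r_e=\ell^{d-2}/c_{ij}$. Discard all other edges.

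**Step 2: the coefficient.** Fix nonnegative smooth bumps built from $e^{-1/t}$:

- $\omega$ is even, vanishes outside $[-\frac18,\frac18]$, and has integral one;
- $\zeta$ equals one on $[0,1]$ and vanishes outside $[-\frac18,\frac98]$;
- $\chi$ is a product bump that equals one on $[-\frac18,\frac18]^d$ and vanishes outside $[-\frac14,\frac14]^d$.

Each such bump $g$ satisfies $|\partial^jg|\le C_{j,\theta}\,g^{1-\theta}$ for all $j$ and all $\theta\in(0,1)$.

For a retained edge $e$ from $v$ to $v'=v+\ell e_k$, use the coordinates $y=(x-v)/\ell$ and put $\omega_\perp=\prod_{l\ne k}\omega(y_l)$. Define
$$a_e=\frac{\zeta(y_k)\,\omega_\perp}{\rho+r_e\,\omega(y_k-\frac12)},\qquad
a=a_0+\frac1\rho\sum_v\chi\Big(\frac{x-v}\ell\Big)+\sum_ea_e,$$
where $a_0=\ell^2/\varepsilon$. Set $b=\log a$.

Below, $\tau$ denotes any quantity bounded by $C\rho^{1/2}\ell^{-C_0}$, where $C_0$ depends only on $d$. We take $\rho=\ell^{2C_0+2}$, so that $\tau\lesssim\ell\le\varepsilon$.

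The numbers $r_e$, $\rho^{-1}$ and $a_0^{-1}$ are bounded by a fixed power of $1/\ell$. For the denominator $D=\rho+r_e\omega$, the bump inequality gives $|\partial_y^jD|\le C(r_e/\rho)^\theta D$ when $j\ge1$. It follows that
$$|\partial_y^ja_e|\le C\ell^{-C_j\theta}a_e^{1-\theta}\le C\ell^{-C_j'\theta}a .$$
The same bound holds for the terms containing $\chi$, and only boundedly many terms are nonzero at any point. Taking $\theta$ small gives $\|b\|_{C^j}\le C\ell^{-j-\eta}$ for each fixed $j$. Interpolation gives the stated bound on $\|b\|_{H^\alpha}$.

**Step 3: restriction to the network.** Let $\|w\|_a\le1$. Consider two kinds of averages of $w$ at a centre $v$: the average over the cube $|y|_\infty\le\frac18$, and the $\omega_\perp$-weighted averages over the coordinate cross-sections through $v$.

On this cube $a\ge1/\rho$, so these averages differ by $O(\rho^{1/2}\ell^{1-d/2})$. By the Cauchy–Schwarz inequality, the same bound holds for the cross-section averages at the two ends of a short. Since $N_i$ is connected, all averages at centres in $N_i$ lie within $\tau$ of one of them. Call that one $(Pw)_i$. This defines $Pw\in V_n$.

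Every voxel of $Q_i$ lies in a block of at most $2^d$ voxels that contains an all-odd voxel of $B_i$. Poincaré's inequality on these blocks, with $a\ge a_0$, gives
$$\|w-Pw\|\lesssim\ell\|\nabla w\|+\tau\lesssim\sqrt\varepsilon. \tag{8}$$

**Step 4: an approximate solution.** Let $\|f\|=1$ and $z=G_cf$, so that $E_c(z)+\|z\|^2\le1$. Take the function equal to $z_i$ on $N_i$, and let $u$ be its convolution with $\prod_k\ell^{-1}\omega(x_k/\ell)$.

In $Q_i$ we have $u=z_i$, except on voxels that touch $\partial Q_i$ or some $S_j$. These form a fraction $O(1/p)$ of the cell, since there are at most $d(2R+1)^dp\le dp^{d-1}$ voxels of the sets $S_j$ in it. On them, only colours within distance $R+1$ of $i$ contribute to $u$. By (7),
$$\|u-z\|\lesssim\varepsilon,\qquad a_0\|\nabla u\|^2\lesssim a_0\,\varepsilon^2/\ell^2=\varepsilon. \tag{9}$$

The function $u$ is constant on the support of each $\chi$-term and of each short. On the support of a resistor from colour $i$ to colour $j$, it depends only on $y_k$, and $\partial_{y_k}u=(z_j-z_i)\,\omega(y_k-\frac12)$. Write $\bar w_v$ and $\bar w_{v'}$ for the cross-section averages at the two ends. Then
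$$\int a_e\nabla u\cdot\nabla w\,dx=c_{ij}(z_j-z_i)\Big(\bar w_{v'}-\bar w_v-\rho\int_{0\le y_k\le1}a_e\,\partial_{y_k}w\,dy\Big).$$
Since $a_e\lesssim1/\rho$, the last term in parentheses is $O(\rho^{1/2}\ell^{1-d/2})$. Also $\sum c_{ij}|z_j-z_i|\le(\sum c_{ij})^{1/2}$, which is at most a fixed power of $1/\ell$. Summing over the resistors gives, for all $w\in H^1$,
$$\big|E_a(u,w)-a_0\langle\nabla u,\nabla w\rangle-E_c(z,Pw)\big|\le\tau\|w\|_a. \tag{10}$$

**Step 5: comparison.** Since $Pu=z$, equations (9) and (10) with $w=u$ give $\|u\|_a\lesssim1$ and $E_a(u)=E_c(z)+O(\varepsilon)$. Therefore
$$J:=2\langle f,u\rangle-\|u\|_a^2=\langle f,G_cf\rangle+O(\varepsilon).$$
For $\|w\|_a\le1$, equations (6) and (8)–(10) give
$$\langle f-u,w\rangle-E_a(u,w)=\langle f-z,w-Pw\rangle+\langle z-u,w\rangle-a_0\langle\nabla u,\nabla w\rangle+O(\tau)=O(\sqrt\varepsilon).$$
Thus $\|G[b]f-u\|_a^2\lesssim\varepsilon$, and
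$$\langle f,G[b]f\rangle=J+\|G[b]f-u\|_a^2=\langle f,G_cf\rangle+O(\varepsilon).$$
Both operators are self-adjoint, so the norm bound follows. ∎

### C.2 From a rough medium to a network

**Lemma 3.** *Let $a\in\mathcal A_\Lambda$ and $\eta\in(0,1)$. For all small $\delta=1/n$, there is a network of range $R=\lceil\delta^{-\eta}\rceil$ such that $\|G_a-G_c\|\lesssim\delta$ and $c_{ij}\lesssim\delta^{d-2}$, and such that (7) holds with $\Theta\lesssim R^{(d+1)/2}\delta$.*

*Proof.* **Step 1: a jump process with polynomial tails.** Put $q=3/\eta$ and $h=K\delta$, where $K\ge\sqrt d$ is a large constant chosen below. Let $\mathsf t$ have density $qh^{2q}t^{-1-q}$ on $[h^2,\infty)$, and put $\bar t=\mathbb E\,\mathsf t\asymp h^2$. Define
$$T=\mathbb E\,e^{-\mathsf tL_a},\qquad L'=(I-T)/\bar t=\psi(L_a),$$
where $\psi(x)=\mathbb E(1-e^{-\mathsf tx})/\bar t$. Since $q>2$,
$$x-Ch^2x^2\le\psi(x)\le x,\qquad\psi(x)\gtrsim\min(x,h^{-2}).$$
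Treating $x\le h^{-2}$ and $x>h^{-2}$ separately, the spectral theorem gives
$$\|(I+L')^{-1}-G_a\|\lesssim h^2 .$$
Poincaré's inequality gives $\|\Pi'G_a\|\lesssim\delta$. Hence
$$\|\Pi(I+L')^{-1}\Pi-G_a\|\lesssim\delta+h^2. \tag{11}$$

Let $k$ be the periodization of $h^{-d}(1+|x|/h)^{-d-2q}$. Integrating (Q2) in time and periodizing gives
$$T(x,y)\asymp k(x-y),\qquad|(\Pi'T)(x,y)|\le CK^{-\gamma_0}k(x-y).$$
The values of $k$ at points within distance $2h$ are comparable. Moreover $k*k\le Ck$, as one sees on $\mathbb R^d$ by splitting the convolution according to which argument is larger. This is the familiar algebra property of polynomially decaying kernels [Jaffard, 1990]. None of these constants depends on $K$.

**Step 2: exact coarse-graining.** We have $I+L'=((1+\bar t)I-T)/\bar t$. The Schur complement formula on $V_n$ gives
$$\Pi(I+L')^{-1}\Pi=\big(I+(I-\widetilde T)/\bar t\big)^{-1}\Pi,\qquad
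\widetilde T=\sum_{j\ge0}(1+\bar t)^{-j}\,\Pi T(\Pi'T)^j\Pi .$$
The kernel of the term $j=0$ is comparable to $k$. The kernel of the $j$-th term is bounded in absolute value by $C(CK^{-\gamma_0})^jk$. Fix $K$ so large that the terms with $j\ge1$ sum to at most half of the first. Then $\widetilde T(x,y)\asymp k(x-y)$, and in particular this kernel is positive.

The operator $\widetilde T$ is symmetric. It fixes constants, since $T1=1$ and $\Pi'1=0$. Therefore $\Pi(I+L')^{-1}\Pi$ is the task of the network
$$c_{ij}=\bar t^{\,-1}\int_{Q_i}\int_{Q_j}\widetilde T(x,y)\,dy\,dx\ \asymp\ \delta^{2d-2}\,k\big(\delta(i-j)\big).$$

**Step 3: truncation.** Delete the conductances with $|i-j|>R$. This changes $E_c$ by a form of norm $O(\delta^{-2}R^{-2q})=O(\delta)$. With (11), this proves the error bound.

Nearest neighbours have $c_{ij}\gtrsim\delta^{d-2}$. Bound $|z_j-z_i|^2$ by the Cauchy–Schwarz inequality along a lattice path of length $O(R)$ in the box of radius $R+1$ about $i$. Each nearest-neighbour edge lies in $O(R^d)$ such boxes. The left side of (7) is thus $O(R^{d+1}\delta^2)E_c(z)$. ∎

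## D Proofs for Subsection 3.2

### D.1 Upper bounds

**Proof of Theorem 3, part 1.** Let $d\ge3$ and $\eta'\in(0,1)$. Apply Lemma 3 with exponent $\eta'$, and then Lemma 2 with $p=2(4R+1)^d+1$. Here $\ell\asymp\delta^{1+d\eta'}$, so
$$\|G[b]-G_a\|\lesssim R^{1/2}\delta\lesssim\delta^{1-\eta'},\qquad
\|b\|_{H^\alpha}\lesssim\delta^{-(1+d\eta')(\alpha+\eta')}.$$
Take $\eta'$ small, and choose $\delta$ so that the error is at most $\varepsilon$.

For $d=1$, let $1/\tilde a$ be the mollification of $1/a$ at scale $\delta$, and put $b=\log\tilde a$. Then $\|b\|_{H^\alpha}\lesssim\delta^{-\alpha}$. Also $1/a-1/\tilde a$ is the derivative of a periodic function bounded by $C\delta$. For $u=G_af$ and $w=G_{\tilde a}g$, the fluxes $au'$ and $\tilde aw'$ have $H^1$ norms $O(\|f\|)$ and $O(\|g\|)$. Integration by parts gives
$$\langle g,(G_a-G_{\tilde a})f\rangle=\int\Big(\frac1a-\frac1{\tilde a}\Big)(au')(\tilde aw')=O(\delta\|f\|\|g\|).\qquad∎$$

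**Proof of the upper bound in Theorem 2.** The condition $\kappa>1/(\alpha+1)$ is equivalent to $2\alpha^2-(d+2)\alpha-7d>0$, which holds for $\alpha\ge d+2$. In this range we also have $2d/(2\alpha-d)\le2\alpha$. Take $\varepsilon=m^{-1/(2\alpha+2)}$ in Theorem 3 and (5). This gives $F\lesssim m^{(\alpha+\eta)/(\alpha+1)}$ uniformly over $\mathcal A_\Lambda$. Lemma 1(b) completes the proof, since $\eta>0$ is arbitrary. ∎

### D.2 Lower bounds

Fix a smooth, nonconstant, 1-periodic function $A$ with values in $[\Lambda^{-1},\Lambda]$. For $1/h\in\mathbb N$, let $G_h^*$ be the task with coefficient $A(x_1/h)I$.

**Lemma 4.** *Let $d\ge1$ and $0<\eta<\alpha$. There is $c>0$ such that, for all small $h$ and all $b\in\mathbb B(h^{-\alpha+\eta},h^\eta)$,*
$$|G[b]-G_h^*|\ge ch .$$

*Proof.* Let $f=\cos(2\pi x_1)$, $a=e^b$, $u=G[b]f$ and $u^*=G_h^*f$. Since $f$ is an eigenfunction of $\Sigma$, we have $|G[b]-G_h^*|\gtrsim\|u-u^*\|$. Suppose, for a contradiction, that $\|u-u^*\|=o(h)$ along a sequence $h\to0$.

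The function $u^*$ depends only on $x_1$. Both $u^*$ and its flux $g^*=A(x_1/h)\partial_1u^*$ are Lipschitz, uniformly in $h$. By one-dimensional homogenization they converge uniformly to $\bar u=f/(1+4\pi^2\bar A)$ and $\bar A\partial_1\bar u$, where $\bar A$ is the harmonic mean of $A$. On the slab $\frac1{12}\le x_1\le\frac16$, we therefore have, for small $h$,
$$f-u^*\gtrsim1,\qquad-g^*\gtrsim1. \tag{12}$$

**Step 1: a good cube.** Let $N=\lfloor h^{-\eta/(2\alpha)}\rfloor$ and $r=Nh$. The slab contains $\gtrsim r^{-d}$ disjoint cubes of side $r$ that are unions of $h$-cells. Write $b=b_1+b_2$ as in the definition of $\mathbb B$, and recall that $E_a(u)\le1$. By Markov's inequality, one of these cubes $Q$ satisfies
$$\frac1{|Q|}\int_Q|u-u^*|^2=o(h^2),\qquad\frac1{|Q|}\int_Qa|\nabla u|^2\lesssim1,\qquad
|b_1|_{H^\alpha(Q)}\lesssim h^{-\alpha+\eta}r^{d/2}.$$
By (Q5), there is a polynomial $P$ of degree less than $\alpha$ with
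$$\|b-P\|_{L^\infty(Q)}\lesssim h^{\eta/2}=o(1).$$

**Step 2: the polynomial is not large.** Let $H=\max_Q|P|$, so that $|\nabla P|\lesssim H/r$ on $Q$. There is a subcube $Q'$ of side comparable to $r$ on which either $P\ge H/2$ or $P\le-H/2$.

In the first case, Poincaré's inequality bounds the standard deviation of $u$ on $Q'$ by $Cre^{-H/4}$. By (12), that of $u^*$ is $\gtrsim r$. Since $h=o(r)$, we get $H\lesssim1$.

In the second case, test the equation $-\nabla\cdot(a\nabla u)=f-u$ with a nonnegative bump on $Q'$. By (12), this gives $1\lesssim r^{-1}e^{-H/4}$.

In both cases $H\lesssim\log(1/h)$. Thus $P$ oscillates by $O(H/N)=o(1)$ on each $h$-cell of $Q$.

**Step 3: a good cell.** Choose a cell $x_0+h[0,1]^d$ in $Q$ on which the mean square of $u-u^*$ is $o(h^2)$. There $a=\bar a\,(1+o(1))$ uniformly, for some constant $\bar a>0$. Put
$$U(y)=\frac{u(x_0+hy)-u^*(x_0)}h .$$
In $L^2([0,1]^d)$ we have
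$$U=g^*(x_0)\int_0^{y_1}\frac{dt}{A(t)}+o(1). \tag{13}$$
The equation becomes
$$-\nabla\cdot\big((a/\bar a)\nabla U\big)=\varkappa\,(1+e),\qquad
\varkappa=\frac{h\,(f-u^*)(x_0)}{\bar a}>0,\qquad\|e\|_{L^2}=O(h).$$

Since $(1/A)'$ is not constant, we can fix $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$ and $\int\partial_1\phi/A\ne0$. Let $\zeta$ be a cutoff in the unit cube that equals one on the support of $\phi$.

Testing with $\zeta^2$ gives $\varkappa\lesssim\|\zeta\nabla U\|$. Testing with $\zeta^2U$ gives $\|\zeta\nabla U\|^2\lesssim\|\zeta\nabla U\|+\varkappa$. Both $\varkappa$ and $\|\zeta\nabla U\|$ are therefore bounded. Testing with $\phi$ now gives $\int U\Delta\phi=o(1)$. By (12) and (13), however, $|\int U\Delta\phi|\gtrsim1$. This is a contradiction. ∎

**Proof of Theorem 3, part 2.** We may assume that $\eta<\alpha$. Apply Lemma 4 with $h\asymp\varepsilon$ chosen so that $ch>\varepsilon$. ∎

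**Proof of the lower bound in Theorem 2.** Fix $\theta>0$ so small that $(1+\theta)/(\alpha+1)<\kappa$. Set
$$1/h=\lceil m^{(1+\theta)/(2\alpha+2)}\rceil,\qquad1/h_0=\lceil m^{1/(2\alpha+2)}\rceil,\qquad G^*=G_h^* .$$
The function $b_0=\log A(x_1/h_0)$ satisfies $\|b_0\|_{H^\alpha}\lesssim h_0^{-\alpha}$. By (Q3), $\|G[b_0]-G^*\|\lesssim h_0$. Then (5) and Lemma 1(c) give
$$\mathbb E\,\mathrm{KL}(\mu\|\pi)\lesssim m^{\alpha/(\alpha+1)}.$$

Choose $\eta>0$ so small that $(1+\theta)(\alpha-\eta)>\alpha$ and $\varphi(h^\eta)=o(h^{-2\alpha+2\eta})$. By (Q1) and (Q4), the expected posterior mass outside $\mathbb B(h^{-\alpha+\eta},h^\eta)$ is at most
$$Cm^{\alpha/(\alpha+1)}h^{2\alpha-2\eta}\longrightarrow0 .$$
Lemma 4 and (4) now give, for large $m$,
$$\mathcal R_m(G^*)\ge c'h^2-Cm^{-\kappa}\gtrsim m^{-(1+\theta)/(\alpha+1)}.$$
Since $\theta$ can be arbitrarily small, the lower bound follows in every dimension. ∎

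## E Proofs for Subsection 3.3

**Proof of Theorem 4.** Each $G[b]$ is Markov. The conditions of Definition 1 pass to strong limits, because continuous functional calculus is strongly continuous on self-adjoint contractions. Hence every element of $\mathcal S$ is Markov.

Conversely, let $G^*$ be Markov. Fix $\varepsilon\in(0,1)$, and put $\lambda=1/\varepsilon$ and $T=T_\lambda$. For $x\in[0,1]$ and $t=\lambda x/(1+(\lambda-1)x)$, a direct computation gives
$$0\le\big(1+\lambda(1-t)\big)^{-1}-x\le1/\lambda .$$
Thus the Yosida approximation $(I+\lambda(I-T))^{-1}$ is within $\varepsilon$ of $G^*$.

The conductances $c_{ij}=\lambda\langle1_{Q_i},T1_{Q_j}\rangle$ are nonnegative and symmetric. Since $T1=1$, their network has the task
$$G_c=\big(I+\lambda(I-\Pi T\Pi)\big)^{-1}\Pi .$$
Omitting the last factor $\Pi$ changes this operator by at most $\varepsilon$. As $n\to\infty$, $\Pi T\Pi\to T$ strongly, so $|G_c-G^*|\le3\varepsilon$ for large $n$.

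If $G^*$ is $(s,M)$-regular, then $\|\Pi'T\|\le\lambda\|\Pi'G^*\|\le\lambda Mn^{-s}$. The resolvent identity gives
$$\|G_c-G^*\|\le2\varepsilon+2\lambda^2Mn^{-s}.$$
This is $O(\varepsilon)$ for $n=\lceil\varepsilon^{-3/s}\rceil$.

In both cases, the network has range $R=n$, and (7) holds with $\Theta^2=4n^d$. Apply Lemma 2 with $p=\lceil3(4n+1)^d\varepsilon^{-2}\rceil$. It gives a smooth $b$ with $\|G[b]-G_c\|\lesssim\varepsilon$. Hence $G^*\in\mathcal S$, and Theorem 1 gives the stated equivalence.

In the regular case, Lemma 2 also gives $\|b\|_{H^\alpha}\lesssim\varepsilon^{-C_1}$, where $C_1$ depends only on $d$, $\alpha$ and $s$. By (5) and Lemma 1(b),
$$\mathcal R_m(G^*)\lesssim\varepsilon^2+\frac{\varepsilon^{-C_2}}m+m^{-\kappa},\qquad C_2=\max\Big(2C_1,\frac{2d}{2\alpha-d}\Big).$$
Choosing $\varepsilon=m^{-1/(2+C_2)}$ proves the claim with $\gamma=\min\big(\kappa,\,2/(2+C_2)\big)$. ∎

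## F Proofs for Subsection 3.4

**Proof of Theorem 5.** Let $\mathbb P_*$ and $\mathbb P_\pi$ be the laws of the prompt and query under $G^*$ and under pre-training. In both, reweight the query by $\|f\|^2$. These are probability measures because $\operatorname{Tr}\Sigma=1$, and $\mathrm{KL}(\mathbb P_*\|\mathbb P_\pi)=F$.

The variable $X=\|\Psi-\Psi_m\|^2/(4\|f\|^2)$ takes values in $[0,1]$. Since $\Psi_m$ is a conditional expectation under pre-training, $4\,\mathbb P_\pi[X]$ equals the excess risk, which is at most $\epsilon_0$.

Put $t=\log(4/\epsilon_0)$. By (Q4) and the inequality $e^{tX}\le1+e^tX$,
$$t\,\mathbb P_*[X]\le F+\log2 .$$
The mean squared distance between $\Psi$ and $\Psi_m$ under $G^*$ is $4\,\mathbb P_*[X]$, and $F\le2m/\sigma^2$. The triangle inequality gives the stated bound.

If $\epsilon_0\le\exp(-m^{3/2})$, the bound is $O(m^{-1/2})$. This is negligible in Theorems 1, 2 and 4, because all the exponents there are below $1/2$. ∎
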